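# Routine Bandits: The Price of Relying Less on Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a routine bandit, a learner faces recurring but unlabelled bandits during $H$ periods of $T$ steps. If distinct bandits differ by at least $\gamma$ on every arm, `KLUCB-RB` pays the Lai–Robbins regret only once per bandit, up to a remainder of order $\gamma^{-2}$ (logarithms aside). We determine the price of lowering this remainder to $\gamma^{-p}T^{o(1)}$, with $0\le p<2$, for unit-variance Gaussian arms, unique optimal arms, fixed $H$ and $T\to\infty$. If the number of bandits is unknown, each repeated visit then costs exactly a fraction $1-p/2$ of a first visit. If a bound $B\ge2$ on this number is known, we characterize the best regret constant on every routine. Each constant is attained by some strategy, but no strategy attains them all once $(1-p/2)(H-B)>16$. For a fixed number of arms, the smallest factor by which one strategy can approach all of them is asymptotic to $\frac14\sqrt{(1-p/2)(H-B)}$ as $H-B\to\infty$. Moreover, no strategies with $p<2$ keep the regret constant bounded in $H$ on every routine, even when $B$ and $H$ are known.

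**Keywords:** Multi-armed bandits · Transfer learning · Lower bounds · Competitive analysis

## 1 Introduction

Routine bandits were introduced by Saber, Saci, Maillard and Durand [15] to model a system that serves anonymous returning users. Their strategy `KLUCB-RB` has a regret whose $\log T$ coefficient does not depend on the number $H$ of periods. This rests on a separation assumption: distinct bandits differ by some unknown $\gamma>0$ on every arm. Their remainder term grows like $\gamma^{-2}$, and their experiments show negative transfer when $\gamma$ is small. They propose the reduction of this separation cost as future work.

We determine what such a reduction costs. A learner with a smaller exponent can no longer wait for the played arm to reveal that a user was misidentified. It must collect evidence against this error by pulling sub-optimal arms. When the number of users is known, there are two ways to do so. The learner can *rent* the evidence, by exploring at every visit of the current user. It can also *buy* it once, by measuring precisely the user who could be confused with the current one. Buying is possible only while that other user is present, which may be before the learner knows that it is useful.

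As a result, regret minimization contains an online rent-or-buy problem. The Graves–Lai type lower bound is tight on each routine separately, and yet an asymptotically optimal strategy fails to exist.

**Outline and contributions.** Section 2 defines strategies with separation exponent $p$ and gives a lower bound on their regret. Section 3 presents a strategy and the main results, Section 4 sketches the proofs, and Section 5 works out an example. In the Gaussian setting of [15], we obtain:

1. The optimal regret constant for every $p\in[0,2]$ and every routine (Theorem 1).
2. The factor $\frac14\sqrt{(1-p/2)(H-B)}$ that every strategy loses on some routine when a bound $B\ge 2$ is known, with a strategy that matches it to first order (Theorem 2). This is our main result.
3. The same upper bound with $H-B$ replaced by $W$, when all bandits return within a known, large number $W$ of periods (Theorem 3).

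## 2 The Routine Bandit Setting

There are $K\ge2$ arms. A *bandit* is a vector of means in $\mathbb R^K$, and a *routine* is a sequence $\theta=(\theta^1,\dots,\theta^H)$ of bandits. In period $h$ the learner pulls $T$ arms sequentially, and arm $a$ returns a reward with law $\mathcal N(\theta^h_a,1)$. We write $a_h$ for the optimal arm of period $h$, $\Delta^h_a=\theta^h_{a_h}-\theta^h_a$ for the gaps, and $N^h_a$ for the numbers of pulls. The regret and the *regret constant* are

$$R(\theta,T)=\sum_{h=1}^H\sum_{a\ne a_h}\mathbb E_\theta[N^h_a]\,\Delta^h_a,\qquad r(\theta)=\limsup_{T\to\infty}\frac{R(\theta,T)}{\log T}.$$

Period $h$ is a *first visit* if $\theta^h$ has not occurred before. Let $c(\theta^h)=\sum_{a\ne a_h}2/\Delta^h_a$ be the Lai–Robbins constant [10], and let

$$c^\star(\theta)=\sum_{h\text{ first visit}}c(\theta^h),\qquad c^\circ(\theta)=\sum_{h=1}^Hc(\theta^h).$$

These are the regret constants of `KLUCB-RB` and of `KLUCB` restarted at every period.

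**Related works.** For one fixed structured environment, the optimal constant is the value of a covering program [1,7], and under regularity conditions a single strategy attains it on all instances [3]. A similar result holds for linear bandits with i.i.d. contexts [8]. Theorem 2 shows that this fails for routines, where past periods cannot be explored again.

Knowledge of the number of bandits is assumed in sequential transfer [6], without optimal constants. For one source and one target, transfer cannot safely improve on UCB without a known discrepancy bound [2,14], while [13] gives the optimal Gaussian constant with such a bound. The case $p=0$, $B\ge H$ of Theorem 1 is the analogue of that impossibility result, and the case $p=2$ recovers the constant of [15]. That early tasks may require extra exploration for the sake of later ones appears in [16], for worst-case rates in a different model.

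We borrow the change of measure from [5], and the scheme of estimating, testing and falling back on UCB from [11,3]. Rent-or-buy problems go back to [9], and balancing two risks at their geometric mean is familiar from online search [4].

**Assumptions and working conditions.** We keep the assumptions of [15]. Every bandit lies in the set $\mathcal M$ of vectors with a unique largest coordinate, and the *separation*

$$\gamma_\theta=\min\big(\{1\}\cup\{|\theta^h_a-\theta^k_a|:\ \theta^h\ne\theta^k,\ 1\le a\le K\}\big)$$

is positive. Let $\mathcal D$ be the set of such routines with at most $B$ distinct bandits. Strategies may be randomized and may know $K,B,H,T$. Taking $B\ge H$, for instance $B=\infty$, means that nothing is known about the number of bandits.

**Definition 1 ($p$-consistent strategy).** Let $p\in[0,2]$. A strategy is *$p$-consistent* if, for every compact $Q\subset\mathcal M$ and every $\alpha>0$,

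$$\sup_{\theta\in\mathcal D\cap Q^H}\gamma_\theta^{\,p}\,R(\theta,T)=o(T^\alpha).$$

Theorem 1 of [15], combined with the trivial bound $O(T)$, makes `KLUCB-RB` 2-consistent. Restarted UCB is 0-consistent. Throughout the paper,

$$s=1-p/2 .$$

We say that a vector $\mu$ *contests* arm $a$ if $\mu_j\ge\mu_a$ for some $j\neq a$. Let $\Lambda_h(\theta)$ be the set of $\lambda=(\lambda^1,\dots,\lambda^h)\in(\mathbb R^K)^h$ such that:

- $\lambda$ contains at most $B$ distinct vectors;
- $\lambda^k_{a_k}=\theta^k_{a_k}$ for all $k\le h$;
- $\lambda^h$ contests $a_h$.

These alternatives need not be separated.

**Definition 2 (Plan).** A *plan* is a non-negative array $n=(n^h_a)_{h\le H,\,a\ne a_h}$. Its *cost* is $C_\theta(n)=\sum_{h,a}n^h_a\Delta^h_a$. It is *feasible* for $\theta$ if

$$n^h_a\ge 2/(\Delta^h_a)^2\quad\text{for all first visits $h$ and all } a\ne a_h,\tag{1}$$

$$I_n(\lambda):=\frac12\sum_{k\le h}\sum_{a\ne a_k}n^k_a(\theta^k_a-\lambda^k_a)^2\ \ge\ s\quad\text{for all $h$ and all }\lambda\in\Lambda_h(\theta).\tag{2}$$

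We denote by $c_p(\theta)$ the minimal cost of a feasible plan.

The minimum exists, since the feasible set is closed and non-empty and the gaps are positive. The following bound is proved in Appendix A.

**Proposition 1 (Lower bounds on the regret).** *Consider a $p$-consistent strategy and $\theta\in\mathcal D$. Every finite limit point of $(\mathbb E_\theta[N^h_a]/\log T)_{h,\,a\ne a_h}$ is a feasible plan. Hence $\liminf_T R(\theta,T)/\log T\ge c_p(\theta)$.*

## 3 The `PLAN-RB` Strategy

A *planner* is a rule that chooses $n^h$ as a function of $(\theta^1,\dots,\theta^h)$, so that the resulting plan is feasible for every $\theta\in\mathcal D$. It sees exact means, but not the future. `PLAN-RB` turns a planner into a bandit strategy.

**Notations.** Let $L=\log T$, $\xi=L^{-1/8}$ and $\varepsilon=L^{-1/16}$. By UCB we mean the strategy of [12, Theorem 7.1], whose regret over at most $T$ steps is at most $\sum_{a:\Delta_a>0}(3\Delta_a+16L/\Delta_a)$.

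**Strategy.** If $T$ is too small for Steps 1 and 2 below to fit in a period, the strategy is arbitrary.

**Algorithm 1: `PLAN-RB`, period $h$.**

1. *Estimate.* Pull each arm $\lceil\sqrt L\rceil$ times. Let $\tilde\theta^h$ be the empirical means, rounded to multiples of $1/T$. Let $f(h)$ be the first $k\le h$ with $\|\tilde\theta^k-\tilde\theta^h\|_\infty\le2\xi$. Set $\bar\theta^h=\tilde\theta^{f(h)}$, and let $\bar a_h$ be its first maximizer.

2. *Explore.* Let $\bar n^h$ be the planner's choice on $(\bar\theta^1,\dots,\bar\theta^h)$, or $0$ if no routine of $\mathcal D$ begins in this way. Pull each $a\ne\bar a_h$ exactly $M^h_a=\lceil L\min\{\bar n^h_a+\varepsilon,L\}\rceil$ times. Pull $\bar a_h$ the number $M^h_{\bar a_h}$ of times that makes this step last $K\lceil L^2\rceil$ rounds. With $\hat\theta^h$ the means of these new samples, put
$$Z^h(\mu)=\frac12\sum_aM^h_a(\hat\theta^h_a-\mu_a)^2.$$

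3. *Test and exploit.* Let $S^h(t)$ be the sum of the first $t$ rewards of this step.
   - The period is *certified* if $f(h)=h$ and $Z^h(\mu)>L+L^{2/3}$ for all $\mu$ contesting $\bar a_h$. In this case, play $\bar a_h$ until the end of the period.
   - The period is *accepted* if $f(h)<h$, period $f(h)$ is certified, and $\sum_{k\le h}Z^k(\lambda^k)>sL+L^{2/3}$ for all $\lambda$ with at most $B$ distinct vectors such that $\lambda^h$ contests $\bar a_h$. In this case, play $\bar a_h$ until $|S^h(t)-S^{f(h)}(t)|>4\sqrt{tL}$ or the period ends.

4. *Fall back.* Run UCB from scratch in any remaining rounds.

The algorithm can also be run with a fixed plan $n$. It then uses $\bar n^h=n^h$, with the missing entry set to $0$.

**Theoretical guarantees.** Two routines have the same *pattern* if the same pairs of periods carry equal bandits in both.

**Proposition 2 (From plans to strategies).** *Let $p\in[0,2]$.*

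*(i) With any planner or fixed plan, `PLAN-RB` is $p$-consistent. More precisely, for compact $Q\subset\mathcal M$, $\theta\in\mathcal D\cap Q^H$ and $T\ge3$,*
$$R(\theta,T)\le C_{Q,K,H}\big(\log^2T+\gamma_\theta^{-p}\log^{p/2}T\big).$$

*(ii) With a fixed plan $n$ that is feasible for $\theta\in\mathcal D$, we have $r(\theta)\le C_\theta(n)$.*

*(iii) Let $\theta\in\mathcal D$. If the planner's cost is at most $\rho\,c_p(\theta')$ on all $\theta'\in\mathcal D$ with the pattern of $\theta$, then $r(\theta)\le\rho\,c_p(\theta)$.*

**Theorem 1 (Optimal constants).** *For every $p\in[0,2]$ and $\theta\in\mathcal D$, the minimum of $r(\theta)$ over $p$-consistent strategies is $c_p(\theta)$. If $B\ge H$, then*

$$c_p(\theta)=\frac p2\,c^\star(\theta)+\Big(1-\frac p2\Big)c^\circ(\theta),$$

*and one $p$-consistent strategy attains this value on all of $\mathcal D$.*

When $B<H$, the strategy attaining $c_p(\theta)$ may depend on $\theta$. We measure this dependence by

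$$\rho^\star=\inf_{p\text{-consistent strategies}}\ \sup_{\theta\in\mathcal D}\frac{r(\theta)}{c_p(\theta)}.$$

An asymptotically optimal strategy can exist only if $\rho^\star=1$.

**Theorem 2 (Distance to asymptotic optimality).** *Let $0\le p<2$, $2\le B<H$, and $x=\frac14\sqrt{(1-p/2)(H-B)}$. Then*

$$\rho^\star\ge x,\qquad\text{and}\qquad\rho^\star\le x+8\sqrt{Kx}\quad\text{if }x\ge4K.$$

The routines behind the lower bound also show that the exponent $2$ is necessary for the $H$-independent constant of [15].

**Corollary 1.** *Let $0\le p<2$ and $2\le B<\infty$, and choose a $p$-consistent strategy for each $H$. There is an infinite separated sequence on $B$ bandits along whose prefixes $c_p$ is bounded and $r$ is unbounded. If the strategy does not depend on $H$, the sequence can be chosen so that $r\ge s(H-B)/4$ for all $H>B$.*

The loss in Theorem 2 comes from bandits that stay away for a long time. Call a period *late* if $B$ first visits precede it, and *early* otherwise. A routine is *$W$-recurrent* if any $W$ consecutive late periods contain all its bandits.

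**Theorem 3 (Recurrent routines).** *Let $0\le p<2$, $B\ge2$, and $x=\frac14\sqrt{sW}\ge4BK$. There is a $p$-consistent strategy, which uses $B$ and $W$ but not $H$, such that for every $H$ and every $W$-recurrent $\theta\in\mathcal D$,*

$$r(\theta)\le\big(x+22\sqrt{BKx}\big)\,c_p(\theta).$$

The leading term cannot be improved. For $H=B+W-1$ all routines are $W$-recurrent, and Theorem 2 gives the lower bound $\frac14\sqrt{s(W-1)}$.

## 4 Sketch of Proof

Propositions 1 and 2 leave a deterministic problem. We first reduce the constraints (2) to comparisons between two bandits.

A period $k$ is an *anchor* of a plan if $n^k_a\ge2/(\Delta^k_a)^2$ for all $a\ne a_k$. A bandit $b$ of the routine is a *rival* of period $h$ if its optimal arm $a_b$ differs from $a_h$ and $b_{a_b}>\theta^h_{a_h}$. For allocations $y$ in bandit $b$ and $z$ in period $h$, define

$$J_{b,h}(y,z)=\frac12\sum_{j=1}^K(y_j\,\|\,z_j)\,(b_j-\theta^h_j)^2,\qquad y_j\,\|\,z_j=\Big(\frac1{y_j}+\frac1{z_j}\Big)^{-1},$$

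with the conventions $y_{a_b}=z_{a_h}=\infty$ and $1/0=\infty$. This function is non-decreasing in every entry of $y$ and $z$.

**Lemma 1 (Pairwise constraints).** *Let $\theta\in\mathcal D$, let $n$ be a plan, and put $\sigma^b=\sum_{k:\theta^k=b}n^k$.*

*(a) If $n$ is feasible, every early period satisfies*
$$n^h_a\ge2s/(\Delta^h_a)^2\quad\text{for all }a\ne a_h,\tag{3}$$
*and every late period satisfies $J_{b,h}(\sigma^b,n^h)\ge s$ for all its rivals $b$.*

*(b) Suppose that first visits are anchors and that early periods satisfy (3). Suppose that for each late period $h$, every bandit $b$ has an anchor $k_b<h$, chosen so that $J_{b,h}(n^{k_b},n^h)\ge s$ whenever $b$ is a rival of $h$. Then $n$ is feasible.*

In $J$, the first argument is bought once and the second is rented at each period. The lower bound uses a bandit that appears only once, before the learner can tell whether buying is worthwhile.

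**Lemma 2 (Hard routines).** *Let $s>0$, $2\le B<H$ and $\omega>0$. There are routines $\theta^+$ and $(\theta^X)_{X\ge2}$ in $\mathcal D$, all with the same first $B-1$ periods, such that*

$$c_p(\theta^+)\le2+\omega,\qquad c_p(\theta^X)\le2X+2+\omega .$$

*Every feasible plan for $\theta^X$ that spends at most $X$ in period $B-1$ costs at least*

$$\min\{s(H-B)/2,\ X+s(H-B)/4\}.$$

*These routines are prefixes of infinite sequences that do not depend on $H$.*

For the upper bound, the planner over-explores every first visit by a factor of about $x$. Fix $x\ge4K$ and let $\eta=\sqrt{K/x}\le1/2$. For a bandit $b$ with gaps $D^b_j$, set

$$\ell^b_j=\frac{2x}{(D^b_j)^2}+\frac{\eta x\,c(b)}{KD^b_j}\qquad(j\ne a_b).\tag{4}$$

The second term spreads a small budget evenly over the arms, because a very poor arm may later be the cheapest way to tell two bandits apart. The planner $P_x$ uses:

- $\ell^b/(1-\eta)$ at the first visit of $b$;
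- equality in (3) at the other early periods;
- a cheapest $z$ with $J_{b,h}(\ell^b/(1-\eta),z)\ge s$ for all rivals $b$, at a late period $h$.

Such a $z$ exists because $J_{b,h}$ grows linearly in $z_{a_b}$. The plan is feasible by Lemma 1(b).

**Lemma 3 (Cost of $P_x$).** *Let $s>0$ and $\theta\in\mathcal D$. Under $P_x$, the early periods together with any set of at most $16x^2/s$ late periods cost at most $(x+8\sqrt{Kx})\,c_p(\theta)$.*

Theorem 2 follows from Lemmas 2 and 3. For Theorem 3, the planner also renews its anchors whenever the optimal cost doubles.

## 5 A Two-Armed Example

Take $K=B=2$ and $p=0$. Period 1 has means $(0,1)$, and all later periods have means $(\gamma,-1)$, with $0<\gamma<1$. After period 2, the learner must exclude that the first user has come back.

Suppose that it pulls arm 1 about $y\log T$ times in period 1, and arm 2 about $z\log T$ times in each period after the second. By Lemma 1, the constraints are $y\ge2$ and $y\gamma^2/2+2z\ge1$. Therefore

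$$c_0(\theta)=\frac2{1+\gamma}+\min\Big\{\frac2{\gamma^2},\ 2+(H-2)\frac{(1+\gamma)(1-\gamma^2)}2\Big\}.$$

The two terms in the minimum are the prices of buying and of renting.

The learner must choose $y$ before it sees the second user. If that user has a higher optimal mean and a very large gap, no purchase was needed, and the learner loses a factor close to $y/2$. If instead $\gamma^2=1/y$, half of the evidence is missing. The learner then pays about $H/4$ in rent, where $2y$ would have sufficed. The two factors $y/2$ and $H/(8y)$ meet at $\sqrt H/4$. Theorem 2 shows that this example is asymptotically the worst one for any fixed number of arms.

## 6 Conclusion

The exponent $2$ in the separation cost of `KLUCB-RB` cannot be lowered while keeping a regret constant bounded in $H$ on all routines. Without a bound on the number of bandits, the optimal constant moves linearly with the exponent, from full transfer to no transfer. With such a bound and many periods, optimal constants exist routine by routine, but every strategy loses a factor of order $\sqrt{H-B}$ on some routine.

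Our results take $T\to\infty$ first. `PLAN-RB` serves to establish attainability, and we make no claim about its computational cost or its behaviour for small $T$. The optimal factor when the number of arms is large compared with $\sqrt{H-B}$ remains open.

## A Proof of Proposition 1

We work along a sequence of horizons on which $\mathbb E_\theta[N^h_a]/L\to n^h_a<\infty$ for all $h$ and $a\neq a_h$.

**Change of measure.** Fix $h$ and $u\in[0,1]$. Let $\lambda_T\in\mathcal D$ converge to $\lambda\in\mathcal M^H$, and suppose that:

- $(\lambda_T)^k_{a_k}=\theta^k_{a_k}+O(T^{-1/2})$ for $k\le h$;
- $a_h$ is sub-optimal for $\lambda^h$;
- $R(\lambda_T,T)\le T^{1-u+o(1)}$.

We claim that

$$I_n(\lambda^1,\dots,\lambda^h)\ge u.\tag{5}$$

Let $E=\{N^h_{a_h}\ge T/2\}$. Markov's inequality gives $\mathbb P_\theta(E)\to1$ and $\mathbb P_{\lambda_T}(E)\le T^{-u+o(1)}$. The chain rule and data processing, applied to the first $h$ periods, give

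$$\frac12\sum_{k\le h}\sum_a\mathbb E_\theta[N^k_a]\big(\theta^k_a-(\lambda_T)^k_a\big)^2\ge\mathbb P_\theta(E)\log\frac1{\mathbb P_{\lambda_T}(E)}-\log2.$$

The optimal arms contribute $O(1)$ to the left-hand side. Dividing by $L$ proves (5).

**Constraint (1).** Let $h$ be a first visit and $a\neq a_h$. Keep the first $h-1$ periods, raise $\theta^h_a$ by $\Delta^h_a+\delta$, and repeat the resulting bandit until period $H$. Since $\theta^h$ is new, this routine is in $\mathcal D$ for all small $\delta>0$. Applying (5) with $u=1$ gives $n^h_a(\Delta^h_a+\delta)^2\ge2$. Let $\delta\to0$.

**Constraint (2).** Let $\lambda\in\Lambda_h(\theta)$. Truncating $\lambda$ at the first $k$ for which $\lambda^k$ contests $a_k$ does not increase $I_n$. We may therefore assume that this first index is $h$, so that $\lambda^1,\dots,\lambda^{h-1}\in\mathcal M$.

If $\lambda^h$ equals an earlier vector, it lies in $\mathcal M$, and $a_h$ is sub-optimal for it. Otherwise, add $\delta>0$ to a maximal coordinate of $\lambda^h$ other than $a_h$. This gives the same two properties without increasing the number of distinct vectors, and we let $\delta\to0$ at the end. Extend $\lambda$ to $H$ periods by repeating $\lambda^h$.

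Number the distinct vectors of $\lambda$, and add $iT^{-1/2}$ to all coordinates of the $i$-th one. For large $T$, the resulting routine $\lambda_T$ lies in $\mathcal D$ and has separation at least $T^{-1/2}$. Its bandits stay in a compact subset of $\mathcal M$. By $p$-consistency, $R(\lambda_T,T)\le T^{p/2+o(1)}$, so (5) holds with $u=s$.

Finally, if $\liminf R(\theta,T)/L$ is finite, it is the cost of a limit point, and hence at least $c_p(\theta)$. ∎

## B Proof of Proposition 2

### B.1 Stability of the constraints

A *$\zeta$-neighbour* of $\theta$ is a routine with the same pattern and within $\zeta$ of $\theta$ in sup norm. For small $\zeta$, it lies in $\mathcal D$ and has the same optimal arms.

**Lemma 4 (Stability).** *Fix $\theta\in\mathcal D$ and $A<\infty$. There is $C_0$ such that the following holds for all small $\zeta$. Let $n$ have entries at most $A$ and satisfy (2) for a $\zeta$-neighbour $\theta'$ of $\theta$. Let $\|y-\theta\|_\infty\le\zeta$. Let $\lambda=(\lambda^1,\dots,\lambda^h)$ have at most $B$ distinct vectors, with $\lambda^h$ contesting $a_h$ and $|\lambda^k_{a_k}-\theta^k_{a_k}|\le\zeta$ for $k\le h$. Then*

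$$\frac12\sum_{k\le h}\sum_{a\ne a_k}(n^k_a+C_0\zeta)(y^k_a-\lambda^k_a)^2\ge s+\zeta.$$

*Proof.* If $\lambda^k=\lambda^i$ and $a_k=a_i$, then $|\theta^k_{a_k}-\theta^i_{a_k}|\le2\zeta<\gamma_\theta$. Hence $\theta^k=\theta^i$ and $\theta'^k=\theta'^i$. We can thus modify each distinct vector of $\lambda$ as follows, without conflict. For every period $k$ that uses the vector, set its coordinate $a_k$ to $\theta'^k_{a_k}$. Add $2\zeta$ to its other coordinates. The result $\lambda'$ has at most $B$ distinct vectors and is within $2\zeta$ of $\lambda$.

Choose $j\ne a_h$ with $\lambda^h_j\ge\lambda^h_{a_h}$. If $2\zeta$ was added to this coordinate, then $\lambda'^h$ contests $a_h$. Otherwise $j=a_k$ for a period $k$ that shares this vector, and the modified vector contests $a_h$ or $a_k$. In both cases $(\lambda'^1,\dots,\lambda'^i)\in\Lambda_i(\theta')$ for some $i\le h$.

The arrays $y-\lambda$ and $\theta'-\lambda'$ differ by at most $4\zeta$. By (2) and the triangle inequality, the terms weighted by $n$ contribute at least

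$$\big(\sqrt s-4\zeta\sqrt{HKA}\big)_+^2\ge s-8\zeta\sqrt{HKA}.$$

Let $\Delta$ be the smallest gap of $\theta$. Since $\lambda'^i$ contests $a_i$, some $a\ne a_i$ has $|y^i_a-\lambda^i_a|\ge\Delta-6\zeta\ge\Delta/2$. The terms weighted by $C_0\zeta$ therefore contribute at least $C_0\zeta\Delta^2/8$. It suffices to take $C_0$ large. ∎

Apply Lemma 4 with $\theta'=\theta$, with $n$ optimal for $\theta$, and with $y$ a $\zeta$-neighbour of $\theta$. It shows that $n+C_0\zeta$ satisfies (2) for $y$. After enlarging $C_0$, this plan also satisfies (1) for $y$. Hence, uniformly over $\zeta$-neighbours $y$,

$$c_p(y)\le c_p(\theta)+O(\zeta).\tag{6}$$

### B.2 Uniform bound

Draw an independent sequence of rewards in advance for each period, step and arm. We use three estimates, valid once $T$ exceeds a threshold depending on $K$ and $H$.

- Let $\mathcal E_1=\{\|\tilde\theta-\theta\|_\infty\le\xi\}$. Gaussian tails give $\mathbb P(\mathcal E_1^c)\le2HK\exp(-L^{1/4}/3)$.
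- Let $\mathcal E_2$ be the event that, in every Step 3 sequence, each partial sum of length $t\le T$ is within $2\sqrt{tL}$ of its mean. Then $\mathbb P(\mathcal E_2^c)\le2HK/T$.
- Let $Z=\sum_hZ^h(\theta^h)$. The sizes $M^h_a$ depend only on Step 1 rewards, so $2Z$ has the law $\chi^2_{HK}$. Chernoff's bound with parameter $1-1/L$ gives $\mathbb P(Z>uL+L^{2/3})\le T^{-u}$ for $u\in[0,1]$.

Call period $h$ *wrong* if $\bar a_h\ne a_h$. In that case $\theta^h$ contests $\bar a_h$. So a wrong certified period forces $Z>L+L^{2/3}$, and a wrong accepted period forces $Z>sL+L^{2/3}$.

Consider the event $\mathcal E_2\cap\{Z\le L+L^{2/3}\}$, whose complement has probability $O(1/T)$. On this event no certified period is wrong. A wrong accepted period $h$ then has $a_{f(h)}=\bar a_h\ne a_h$, so $\theta^h\ne\theta^{f(h)}$. By separation,

$$|S^h(t)-S^{f(h)}(t)|\ge t\gamma_\theta-4\sqrt{tL},$$

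and Step 3 lasts at most $65L/\gamma_\theta^2$ rounds. The total regret of Step 3 is therefore at most

$$O(1)+O\big(\min\{T,L/\gamma_\theta^2\}\big)\cdot\mathbb P(\text{some accepted period is wrong}).\tag{7}$$

The probability in (7) is at most $T^{-s}$, and $\min\{T,L/\gamma_\theta^2\}\le T^s(L/\gamma_\theta^2)^{p/2}$. Steps 1 and 2 cost $O(L^2)$, and Step 4 costs $O(L)$. All constants depend only on $Q,K,H$, which proves (i).

### B.3 Leading term

Fix $\theta\in\mathcal D$. Let $V=C_\theta(n)$ in case (ii), and $V=\rho\,c_p(\theta)$ in case (iii).

For large $T$, on $\mathcal E_1$, the index $f(h)$ is the first visit of $\theta^h$. The routine $\bar\theta$ is then a $\xi$-neighbour of $\theta$, and no period is wrong. The plan $\bar n$ is feasible for $\theta$ in case (ii), and for $\bar\theta$ in case (iii). Using (6) in the latter case, its entries are bounded and $C_\theta(\bar n)\le V+o(1)$, uniformly on $\mathcal E_1$.

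Since $L^2\,\mathbb P(\mathcal E_1^c)\to0$, Steps 1 and 2 cost at most $(V+o(1))L$. By (7), Step 3 costs $O(1)$.

It remains to show that Step 4 is reached with probability $o(1)$. Work on $\mathcal E_1\cap\mathcal E_2\cap\{Z\le\sqrt L\}$, whose probability tends to one. As $M^h_a\ge\varepsilon L$, we have $\|\hat\theta-\theta\|_\infty\le\sqrt2\,L^{-7/32}\le\xi$.

Suppose that some $\lambda$ violates the inequality in the acceptance test of period $h$. Since $M^k_{a_k}\ge L^2$, it satisfies $|\lambda^k_{a_k}-\theta^k_{a_k}|=O(L^{-1/2})$, which is at most $\xi$. For large $T$ we have $\varepsilon\ge C_0\xi$, so $M^k_a\ge L(\bar n^k_a+C_0\xi)$. Lemma 4 with $\zeta=\xi$ and $y=\hat\theta$ gives

$$\sum_{k\le h}Z^k(\lambda^k)\ge sL+L^{7/8},$$

a contradiction.

At a first visit, constraint (1) implies constraint (2) at level $s=1$ for the routine made of this single period. The same argument therefore shows that every first visit is certified. All other periods are then accepted, and on $\mathcal E_2$ none of them leaves Step 3. As UCB uses independent rewards, Step 4 costs $o(L)$. ∎

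## C Proof of Theorem 1

### C.1 Proof of Lemma 1

(a) If $h$ is early, raising $\theta^h_a$ to $\theta^h_{a_h}$ in period $h$ alone gives an element of $\Lambda_h(\theta)$. This yields (3).

Let $h$ be late and $b$ a rival. Replace every earlier occurrence of $b$, as well as the bandit of period $h$ in that period alone, by one vector $\mu$ with $\mu_{a_b}=b_{a_b}$ and $\mu_{a_h}=\theta^h_{a_h}$. The number of distinct vectors does not increase, and $\mu$ contests $a_h$. Minimizing $I_n$ over the other coordinates of $\mu$ gives

$$J_{b,h}\Big(\sum_{k<h:\,\theta^k=b}n^k,\ n^h\Big)\ge s.$$

We conclude by monotonicity.

(b) Suppose that $\lambda\in\Lambda_h(\theta)$ has $I_n(\lambda)<s\le1$. Whenever $\lambda^k$ contests $a_k$, some $a\ne a_k$ has $\lambda^k_a-\theta^k_a\ge\Delta^k_a$. It follows that $h$ is late, and that $a_k$ is the unique maximizer of $\lambda^k$ at every anchor $k\le h$.

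The $B$ vectors $\lambda^{k_b}$ are distinct. Indeed, if two were equal, the corresponding bandits would have the same optimal arm and the same mean on it, contradicting separation. Hence $\lambda^h=\lambda^{k_b}$ for some $b$. This vector contests $a_h$ and has unique maximizer $a_b$, so $a_b\ne a_h$ and

$$b_{a_b}=\lambda^h_{a_b}>\lambda^h_{a_h}=\theta^h_{a_h}.$$

Thus $b$ is a rival. Periods $k_b$ and $h$ alone contribute at least $J_{b,h}(n^{k_b},n^h)\ge s$ to $I_n(\lambda)$, a contradiction. ∎

### C.2 End of the proof

The first statement of Theorem 1 follows from Proposition 1, and from Proposition 2(i) and (ii) applied to an optimal plan.

If $B\ge H$, all periods are early. By Lemma 1, the optimal plan has equality in (1) at first visits and equality in (3) elsewhere. Its cost is $c^\star+s(c^\circ-c^\star)$. This plan does not use the future, so it defines a planner, and Proposition 2(iii) applies with $\rho=1$. ∎

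## D Proof of Theorem 2 and Corollary 1

### D.1 Proof of Lemma 2

Choose $Y\ge2$ with $2BK/Y\le\omega$, and let $\gamma=\sqrt{s/X}<1$. Define

$$\begin{aligned}
w^i&=(-2Y-i,\,-3Y-i,\dots,-3Y-i),\qquad 1\le i\le B-2,\\
u&=(0,\,1,\,-Y,\dots,-Y),\\
v^+&=(Y+2,\,2,\,2,\dots,2),\\
v^X&=(\gamma,\,-1,\,-Y+\gamma,\dots,-Y+\gamma).
\end{aligned}$$

Both routines begin with $w^1,\dots,w^{B-2},u$. From period $B$ on, $\theta^+$ repeats $v^+$ and $\theta^X$ repeats $v^X$. Both are separated. All gaps are at least $Y$, except that of arm 1 in $u$, which is $1$, and that of arm 2 in $v^X$, which is $1+\gamma$. The arms with gap at least $Y$ contribute at most $\omega$ to $c^\star$.

In $\theta^+$, late periods have no rival. Lemma 1(b) gives $c_p(\theta^+)\le2+\omega$.

In $\theta^X$, their only rival is $u$. Taking $n^{B-1}_1=2X$ makes $J_{u,h}\ge X\gamma^2=s$ with no exploration in late periods. Hence $c_p(\theta^X)\le2X+2+\omega$.

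Now let a feasible plan for $\theta^X$ spend $y\le X$ in period $B-1$. The gaps of $u$ are at least $1$, so $\sum_{j\ne2}n^{B-1}_j\le y$. For $h>B$, Lemma 1(a) gives $s\le y\gamma^2/2+2n^h_2$. Arm 2 has gap at least $1$ in $v^X$, so the plan costs at least

$$y+(H-B)\,\frac s2\Big(1-\frac y{2X}\Big).$$

This is affine in $y$. Its values at $y=0$ and $y=X$ are the two terms of the claimed minimum. ∎

### D.2 Lower bounds

Take a $p$-consistent strategy with $r\le\rho\,c_p$ on $\mathcal D$, where $\rho$ is finite. By Proposition 1, $\rho\ge1$. Let $X=\rho(2+\omega)$.

On $\theta^+$, the regret of period $B-1$ is at most $(X+o(1))\log T$. The same holds on $\theta^X$, since the two routines agree up to that period. Proposition 1 and Lemma 2 then give

$$2\rho X+X=\rho(2X+2+\omega)\ge r(\theta^X)\ge\min\{s(H-B)/2,\ X+s(H-B)/4\}.$$

Since $2\rho X+X\le4\rho X$, both cases imply $2\rho X\ge s(H-B)/4$. That is, $\rho^2(2+\omega)\ge s(H-B)/8$. Letting $\omega\to0$ gives $\rho\ge\frac14\sqrt{s(H-B)}$.

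For Corollary 1, take $\omega=1$. If $r(\theta^+)$ is unbounded in $H$, we are done. Otherwise let $X\ge2$ bound it. Proposition 1 and Lemma 2 give $r(\theta^X)\ge s(H-B)/4$, while $c_p(\theta^X)\le2X+3$.

If the strategy does not depend on $H$, the regret constant of period $B-1$ does not depend on $H$ either. If this constant is infinite, use $\theta^+$. If it is finite, use $\theta^X$ for any $X\ge2$ that bounds it. ∎

### D.3 Proof of Lemma 3 and upper bound

Let $n$ be an optimal plan for $\theta$. Write $C_h$ for its cost in period $h$, $\sigma^b$ for its totals as in Lemma 1, and $c_p=c_p(\theta)$. Let $\mathcal P$ be the set of pairs $(b,j)$ with $j\ne a_b$ and $\sigma^b_j>2x/(D^b_j)^2$, and put

$$C_{\mathcal P}=\sum_{(b,j)\in\mathcal P}\sigma^b_jD^b_j .$$

**First visits.** For pairs in $\mathcal P$, we have $2x/D^b_j\le\sigma^b_jD^b_j$. For the other pairs, (1) gives $2x/D^b_j\le x\sigma^b_jD^b_j$. As $c^\star\le c_p$, first visits cost at most

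$$\frac{C_{\mathcal P}+x(c_p-C_{\mathcal P})+\eta xc_p}{1-\eta}\le(1+4\eta)x(c_p-C_{\mathcal P})+(2+2\eta x)c_p.\tag{8}$$

**Other early periods.** Each costs at most $C_h$, by (3).

**Late periods.** Fix a late period $h$, and write $z=n^h$ and $d_j=\Delta^h_j$. We build an allocation that meets the constraints of $P_x$. It consists of $z/\eta$ and of additional pulls on the optimal arms of the rivals.

Fix a rival $b$ and drop the superscript $b$. Put

$$g=b_{a_b}-\theta^h_{a_h}>0,\qquad e_j=b_j-\theta^h_j,\qquad\kappa_j=e_j^2/2,$$

so that $D_j+e_j=g+d_j$. By (4), for $j\neq a_b$,

$$\ell_j\kappa_j<1\ \Longrightarrow\ |e_j|\le D_j/\sqrt x\le\eta D_j\ \Longrightarrow\ (1-\eta)D_j\le g+d_j.\tag{9}$$

If $\ell_{a_h}\kappa_{a_h}\ge s$, the constraint for $b$ holds with no addition. Otherwise (9) applies to $j=a_h$ and gives $D_{a_h}\le2g$. We may thus assume

$$c(b)\ge1/g.\tag{10}$$

Let $q_j=\min\{s,(\sigma_j\|z_j)\kappa_j\}$. By Lemma 1(a), $\sum_jq_j\ge s$. Define the deficits $\delta_j=(q_j-\ell_j\kappa_j)_+$ for $j\ne a_b$, and $\delta_{a_b}=0$. Since

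$$\frac{\ell_j}{1-\eta}\,\Big\|\,\frac{z_j}\eta\ \ge\ \min\{\ell_j,z_j\},$$

we have $J_{b,h}(\ell/(1-\eta),z/\eta)\ge s-\sum_j\delta_j$.

Pulling arm $a_b$ raises $J_{b,h}$ at a cost per unit of

$$\frac{2d_{a_b}}{(g+d_{a_b})^2}\le\frac1{2g}.$$

The deficit $\delta_j$ can therefore be covered at cost at most $\delta_j/(2g)$. If $\delta_j>0$, then $\ell_j\kappa_j<q_j\le\min\{1,\sigma_j\kappa_j\}$. So (9) applies to $j$, and $(b,j)\in\mathcal P$. We distinguish two cases for such an arm.

*Case $d_j\le\eta g$.* By (9), $1/g\le(1+4\eta)/D_j$. Using $\kappa_j\ge q_j/\sigma_j$ and the inequality $1-t\le1/(4t)$,

$$\delta_j\le q_j\Big(1-\frac{\ell_j}{\sigma_j}\Big)\le\frac{s\,\sigma_j}{4\ell_j}\le\frac{s\,\sigma_jD_j^2}{8x},\qquad\text{hence}\qquad\frac{\delta_j}{2g}\le(1+4\eta)\frac s{16x}\,\sigma_jD_j.$$

Over all rivals and all such arms, these additions cost at most $(1+4\eta)\frac s{16x}C_{\mathcal P}$.

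*Case $d_j>\eta g$.* By (9), $D_j\le4d_j/\eta$. The second term of (4), together with (10) and $\eta^2x=K$, gives

$$\kappa_j<\frac1{\ell_j}\le\frac{KD_j\,g}{\eta x}\le4d_jg.$$

As $\delta_j\le q_j\le z_j\kappa_j$, we get $\delta_j/(2g)\le2z_jd_j$. These additions cost at most $2C_h$ per rival. Among rivals with the same optimal arm, only the largest such addition is needed. Their total cost is thus at most $2KC_h$.

By monotonicity of $J$, the resulting allocation meets the constraints of all rivals. So in period $h$, the planner $P_x$ spends at most

$$(1/\eta+2K)\,C_h+(1+4\eta)\frac s{16x}\,C_{\mathcal P}.\tag{11}$$

**Total.** Add (8), the other early periods, and (11) over at most $16x^2/s$ late periods. The terms in $C_{\mathcal P}$ cancel, leaving at most

$$(x+6\eta x+2+1/\eta+2K)\,c_p.$$

Now $\eta x=\sqrt{Kx}\ge2K\ge4$ and $1/\eta\le\sqrt{Kx}/2$. The factor is therefore at most $x+8\sqrt{Kx}$, which proves Lemma 3.

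A routine has at most $H-B$ late periods. For $x=\frac14\sqrt{s(H-B)}\ge4K$, Lemma 3 thus bounds the whole cost of $P_x$. Proposition 2 then gives the upper bound of Theorem 2. ∎

## E Proof of Theorem 3

Let $V_h=c_p(\theta^1,\dots,\theta^h)$. This sequence is non-decreasing, because truncating a feasible plan keeps it feasible. Let $U_h$ be the least number $2^i$, $i\in\mathbb Z$, that is at least $V_h$. Let $\Gamma=1+\sqrt{x/(BK)}\ge3$.

**The planner.** Early periods follow $P_x$. In a late period $h$, take as *base* a cheapest allocation that satisfies the condition of Lemma 1(b) for some choice of earlier anchors. The base costs no more than the choice of $P_x$.

If $h$ is the first late visit of its bandit with the current value of $U_h$, add $2\Gamma U_h/\Delta^h_j$ on every sub-optimal arm $j$. We call this addition a *renewal*. It makes the period an anchor, since $U_h\ge c(\theta^h)\ge2/\Delta^h_j$. The resulting plan is feasible, and the planner does not use $H$.

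**Renewals.** There are at most $B$ renewals for each value of $U_h$, and the distinct values sum to at most $4V_H$. Renewals therefore cost at most $8BK\Gamma V_H$.

**Settled periods.** Call a late period $h$ *settled* if the $W$ preceding periods are late and $V_h\le\Gamma V_{h-W}$. By recurrence, each bandit $b$ occurs in one of those $W$ periods, say $k$, and

$$U_k\ge V_{h-W}\ge U_h/(2\Gamma).$$

So $b$ has an anchor before $h$ with entries at least $U_h/D^b_j$.

Let $n$ be an optimal plan for the longest prefix whose last period has the value $U_h$. Its cost is at most $U_h$, so its totals satisfy $\sigma^b_j\le U_h/D^b_j$. By Lemma 1(a) and monotonicity, $n^h$ is an admissible base. The same plan $n$ serves all settled periods with this value, so their bases cost at most $U_h$ together. Summing over the values gives at most $4V_H$.

**Other periods.** If there is no late period, Lemma 3 bounds the whole cost. Otherwise, let $h_1$ be the last unsettled late period, and let $h_{i+1}$ be the last unsettled late period not exceeding $h_i-W$, as long as one exists. Whenever $h_{i+1}$ exists, the $W$ periods before $h_i$ are late. Hence

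$$V_{h_i}>\Gamma V_{h_i-W}\ge\Gamma V_{h_{i+1}}.$$

The windows $(h_i-W,h_i]$ cover all unsettled late periods. Since $W=16x^2/s$, Lemma 3 applies to the prefix of length $h_i$ and the late periods of its window. The early periods and the unsettled bases thus cost at most

$$(x+8\sqrt{Kx})\sum_iV_{h_i}\le(x+8\sqrt{Kx})\,\frac\Gamma{\Gamma-1}\,V_H.$$

**Total.** Put $t=\sqrt{BKx}$, so that $t\ge2BK\ge8$. Then

$$(x+8\sqrt{Kx})\frac\Gamma{\Gamma-1}\le x+t+12\sqrt{Kx}\le x+9.5\,t,\qquad8BK\Gamma\le12\,t,\qquad4\le t/2.$$

The planner costs at most $(x+22t)\,c_p(\theta)$ on $W$-recurrent routines. Recurrence depends only on the pattern, and Algorithm 1 does not use $H$. Proposition 2 concludes the proof. ∎
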